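# Copies, Averages or New Samples: Exact Analysis of a Flow-based Generative Model of Extensive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the output of a flow-based generative model whose denoiser, a two-layer softmax auto-encoder with $r$ hidden units, is trained to global optimality on $n$ samples. The target is a well-separated mixture in dimension $d\to\infty$, whose clusters have independent sub-Gaussian coordinates and a common covariance. We let $n\to\infty$ at most polynomially in $d$, with $r/n\to\gamma\in(0,1)$. The time weighting of the loss is regular and positive at zero signal-to-noise ratio.

We prove that a generated sample is asymptotically the average of a block of training samples, plus Gaussian noise. We compute the law of the block size, away from a sequence of transition points, in terms of $\gamma$ and one explicit number $\tau$ that depends on the weighting. For $\tau<2-\sqrt2$, a fraction $\gamma$ of the outputs are noisy copies of training samples, and the others are uncorrelated with the fluctuations of every training sample. For $\tau\ge1$, almost every output is a noisy average of about $1/\gamma$ training samples, and copies appear only for $\gamma>1/2$. The velocity loss with a linear or trigonometric schedule always has $\tau>1$, whereas the denoising loss can be in any phase.

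---

A flow-based generative model [2, 3] is trained by regression on finitely many samples. Cui, Krzakala, Vanden-Eijnden and Zdeborová [1] described two extreme outcomes of this procedure. An auto-encoder with one hidden unit learns a high-dimensional two-cluster mixture from a bounded number of samples, while an unconstrained denoiser returns its training set. They attributed the difference to the architecture, and left richer architectures open.

Between these extremes lie networks whose width is proportional to the sample size. Such a network has room for a fraction of the training set. It could store some samples and forget the others, or it could store a little of each. The two strategies have very different consequences for privacy and for novelty. Deciding between them requires the global minimizer of a non-convex risk with an extensive number of learnt features.

We solve this problem for a softmax auto-encoder that interpolates between the two cases of [1]. At leading order the risk does not distinguish between the strategies. The tie is broken by two effects, both of order $\sqrt{\log n/d}$. Chance correlations between training samples reward averaging them. On the other hand, an average takes longer than a single sample to be recognized at the start of the flow. The time weighting of the loss sets the balance between the two.

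***Main contributions.*** Under the assumptions of Section I, we prove the following for global minimizers.

- The weights are asymptotically the means of the blocks of a partition of the training set. We identify the generated density, including its mixture weights, in normalized Wasserstein distance. This covers bounded, proportional and polynomial $n$.
- For $n\to\infty$ and $r/n\to\gamma\in(0,1)$, the law of the block sizes minimizes an explicit linear functional. This gives the phase diagram, and the exact fractions of noisy copies, averages and new samples.
- Two standard losses with the same unconstrained minimizer can lead to different phases, for the same data and network. For isotropic Gaussian clusters the Wasserstein error is the same in all phases, so it does not detect the difference.

### Related works

***Auto-encoders of finite width.*** The analysis of [1] was extended to imbalanced mixtures in [4], and to online training on low-dimensional latent structures in [5]. Both keep the width finite. Recovery of Gaussian mixtures from the denoising loss is studied in [6].

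***Memorization in wide models.*** Sharp results exist for fixed features [8, 9] and for linear models [11]. For kernel denoisers with $n\asymp d$, the generated law is asymptotically Gaussian over a range of training times [10]. The closest work is that of Buchanan, Pai, Ma and De Bortoli [7], who proposed the denoiser used here, with uniform mixture weights, as a model of memorization. They compare the losses of two prescribed denoisers, one generalizing and one storing part of the data, and test the crossover numerically. They do not characterize the minimizer.

***Time weighting.*** The effect of the weighting on training is studied in [15, 16]. We use Verdú's mismatched-estimation identity [14] to write the loss as a mixture of smoothed log-likelihoods, as in [13]. The time at which a block is recognized is an instance of the collapse time of [12].

***Random partitions.*** A related degeneracy of $k$-means in high dimension is observed in [17]. Our construction of good partitions uses Kahn's fractional matching theorem [18]. Its exponent is the one that governs clique factors in random graphs [19].

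## I. Setting

***Sampling with a denoiser.*** Let $x_t=\alpha(t)x_0+\beta(t)x_1$ interpolate between $x_0\sim\mathcal N(0,I_d)$ and an independent target sample $x_1\sim\rho$. The schedule is $C^2$, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. We assume that $u=\beta/\alpha$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. A denoiser $f$ defines the flow

$$\dot X_t=\Big(\dot\beta-\frac{\dot\alpha}{\alpha}\beta\Big)f(X_t,t)+\frac{\dot\alpha}{\alpha}X_t,\qquad X_0\sim\mathcal N(0,I_d).\tag{1}$$

If $f(x,t)=\mathbb E[x_1\mid x_t=x]$, then $X_1\sim\rho$ [2].

***Data model.*** The training samples $x^i=\mu_{j_i}+z^i$, $i\le n$, are i.i.d. The labels $j_i\in\{1,\dots,K\}$ have fixed probabilities $p_j>0$. For a constant $B$, the means satisfy $\|\mu_j\|\le B\sqrt d$, and $\|\mu_j-\mu_{j'}\|\ge\sqrt d/B$ for $j\ne j'$.

Given the label, the coordinates $z^i_a$ in some fixed orthonormal basis are independent and centered, with $\mathbb E\exp((z^i_a)^2/B^2)\le2$. Their variances $\lambda_a$ do not depend on the label, and

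$$\frac1d\sum_a\lambda_a=\sigma^2>0,\qquad \frac1d\sum_a\lambda_a^2\to s^2.$$

This includes Gaussian clusters with any common covariance of bounded norm and trace $\sigma^2d$. We have $s\ge\sigma^2$, with equality for isotropic clusters.

***Network architecture.*** The denoiser has tied weights and a skip connection:

$$f_\theta(x,t)=c_tx+(1-\beta c_t)\sum_{l=1}^r w_l\,\mathrm{softmax}_l\Big(\frac{\beta\, w_l\cdot x-\beta^2\|w_l\|^2/2}{\alpha^2+\beta^2v}+\log\pi_l\Big),\qquad c_t=\frac{\beta v}{\alpha^2+\beta^2v}.\tag{2}$$

The trainable parameters $\theta=(W,\pi,v)$ are weights with $\|w_l\|\le3B\sqrt d$, a probability vector $\pi$, and a variance $v\ge1/d$.

With two opposite weights and uniform $\pi$, (2) is the tanh auto-encoder of [1], up to a rescaling of the preactivation. With $r=n$, $w_i=x^i$, uniform $\pi$ and $v\to0$, it is the memorizing denoiser. In general (2) is the exact denoiser of

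$$\hat\rho_\theta=\sum_l\pi_l\,\mathcal N(w_l,vI_d),$$

so the flow (1) generates $\hat\rho_\theta$. The difficulty therefore lies in the learning problem.

***Learning from data.*** Unlike [1], we train one network for all times and average over the noise:

$$\mathcal R(\theta)=\frac1{nd}\sum_{i=1}^n\int_0^1\mathbb E_{x_0}\big\|f_\theta(\alpha x_0+\beta x^i,t)-x^i\big\|^2\,\psi(u(t))\,\dot u(t)\,dt.\tag{3}$$

The weighting $\psi\in C^1([0,\infty))$ is nonnegative and bounded, and is normalized by $\psi(0)=1$. We assume it is *regular*, meaning that $\chi(u)=\psi(u)-u\psi'(u)$ is nonnegative and bounded. Section IV gives examples. Noise-prediction and likelihood weightings vanish at $u=0$ and are not covered.

A *trained network* is any $\theta$ with $\mathcal R(\theta)\le\inf\mathcal R+1/d$.

***Asymptotic limit.*** We take $d\to\infty$ with $K,p,B,\sigma,\psi$ fixed. For fixed $A,c_0>0$, we assume

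$$n\le d^A,\qquad K\le r\le(1-c_0)n.$$

All limits hold with high probability, uniformly over trained networks. That is, they hold along every sequence of training sets in certain events of probability $1-o(1)$, and for every choice of trained networks. We write

$$v_*=\sigma^2\Big(1-\frac rn\Big),\qquad F(v)=\int_0^\infty\frac{v}{1+u^2v}\,\psi(u)\,du.$$

## II. Learning

Assign each sample $i$ to a nearest weight $w_{\ell(i)}$. This defines blocks $C_l=\ell^{-1}(l)$, of which $r'$ are nonempty. For a nonempty block, let $j(l)$ be a most frequent label, and set

$$\bar z_l=\frac1{|C_l|}\sum_{i\in C_l}z^i,\qquad m_l=\mu_{j(l)}+\bar z_l.$$

For an empty block set $m_l=0$. A block is *pure* if it contains only one label, in which case $m_l$ is the average of its samples.

**Theorem II.1 (Trained weights).** *For a trained network, $r'=r-o(n)$, and all but $o(n)$ samples carry the label $j(l)$ of their block. Moreover*

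$$v=v_*+o(1),\qquad \frac1{nd}\sum_l|C_l|\,\|w_l-m_l\|^2=o(1).$$

The proof is in Appendix A. It also shows that *every* partition into $r$ pure blocks yields a risk $F(v_*)+o(1)$. The leading order thus says nothing about the block sizes.

To describe them, let $\varphi_d$ be the law of $1/|C_{\ell(i)}|$ for a uniform index $i$. We call it the *profile*. It is a probability measure with mean $r'/n$ on the compact set

$$\mathcal S=\{0\}\cup\{1/k:k\ge1\}.$$

**Theorem II.2 (Phase diagram).** *Assume in addition that $n\to\infty$ and $r/n\to\gamma\in(0,1)$. Define*

$$\tau=\frac{\sqrt2\,s}{\sigma}\int_0^\infty\frac{\psi(u)\,du}{(1+\sigma^2(1-\gamma)u^2)^2},\qquad h(y)=(1-\tau)\,y^{1/2}+\tau\,y^{3/2}.\tag{4}$$

*Then*

$$\inf\mathcal R=F(v_*)+\sigma\sqrt{\frac{2\log n}{d}}\,\Big(\min_\varphi\int h\,d\varphi+o(1)\Big),\tag{5}$$

*where the minimum is over probability measures on $\mathcal S$ with mean $\gamma$. Every limit point of the profiles of trained networks attains this minimum.*

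*For $k\ge0$, let*

$$\tau_k=\frac{\sqrt{k(k+1)}}{1+\sqrt{k(k+1)}},$$

*and suppose $\tau$ is none of these values. Set $k_*=k$ if $\tau_{k-1}<\tau<\tau_k$, and $k_*=\infty$ if $\tau\ge1$. Then the minimizer $\varphi_*$ is unique, so $\varphi_d\to\varphi_*$, and it is given as follows.*

1. ***Condensed phase.*** *If $\gamma k_*<1$, then $\varphi_*=\gamma k_*\,\delta_{1/k_*}+(1-\gamma k_*)\,\delta_0$.*
2. ***Balanced phase.*** *If $\gamma k_*\ge1$, put $k=\lceil1/\gamma\rceil$. Then $\varphi_*$ has mass $(k-1)(k\gamma-1)$ at $1/(k-1)$ and the remaining mass at $1/k$.*

The proof is in Appendices B and C. In the condensed phase, almost every hidden unit stores the average of exactly $k_*$ samples. The remaining fraction $1-\gamma k_*$ of the data is absorbed by $o(n)$ units near the true cluster means. In the balanced phase, the data are shared as evenly as possible among the units.

The form of $h$ comes from two competing terms, which we express per block and in units of $n^{-1}\sqrt{\log n/d}$.

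- Grouping $k$ unusually well-aligned samples lowers the risk by $2sF'(v_*)(k-1)/\sqrt k$.
- The fluctuation $\bar z_l$ has squared norm about $\sigma^2d/k$. It cannot be identified among order $n$ competitors until $u^2\sigma^2d/k\approx2\log n$. The error made before that time raises the risk by $\sigma\sqrt{2k}$.

The net cost is $\sqrt2\,\sigma\,k\,h(1/k)$, which is minimized at $k_*$.

## III. Generative process

The flow selects unit $l$ with probability $\pi_l$. These probabilities are also invisible in the leading order of the risk. They are fixed by a vanishing time interval near $t=0$.

**Theorem III.1 (Generated density).** *Under the assumptions of Section I, the density $\hat\rho$ generated by a trained network satisfies*

$$\frac1d\,\mathcal W_2^2\Big(\hat\rho,\ \sum_l\frac{|C_l|}{n}\,\mathcal N(m_l,v_*I_d)\Big)\to0.$$

As a summary statistic we use the largest overlap of an output with a training fluctuation, similar to the one in [11]:

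$$Y(X)=\max_{i\le n}\frac{z^i\cdot X}{\sigma^2d}.$$

Outputs with $Y\approx1/k$ are averages of $k$ training samples plus Gaussian noise of variance $v_*$. We call them *noisy copies* when $k=1$. Outputs with $Y\approx0$ are called *new*.

**Corollary III.2 (Copies, averages and new samples).** *Under the assumptions of Theorem II.2, with $\tau\notin\{\tau_k\}$, the law of $Y(X)$ for $X\sim\hat\rho$ converges to $\varphi_*$. In particular, the limiting fractions of new samples and of noisy copies are*

$$\varphi_*(\{0\})=(1-\gamma k_*)_+,\qquad \varphi_*(\{1\})=\begin{cases}\gamma,&\tau<2-\sqrt2,\\(2\gamma-1)_+,&\tau>2-\sqrt2.\end{cases}$$

*For any fixed $0<\delta<\sigma/\sqrt2$, the fraction of training samples within distance $\delta\sqrt d$ of some weight vector also tends to $\varphi_*(\{1\})$.*

The limiting overlap has mean $\gamma$ in every phase. The width thus fixes the total amount of memorization, and the loss decides how it is distributed among the outputs.

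**Corollary III.3 (Wasserstein error).** *Suppose the clusters are $\mathcal N(\mu_j,\sigma^2I_d)$, and let $\hat p_j$ be the empirical label frequencies. Under the assumptions of Section I,*

$$\frac1d\mathcal W_2^2(\hat\rho,\rho)=2\sigma^2\Big(1-\sqrt{1-\frac rn}\Big)+\frac1d\mathcal W_2^2\Big(\sum_j\hat p_j\delta_{\mu_j},\sum_jp_j\delta_{\mu_j}\Big)+o(1).$$

The second term is $O(n^{-1/2})$ in probability. For $r\ll n$ the first is about $\sigma^2r/n$, which is the counterpart of the $1/n$ rate in [1]. Neither term depends on $\psi$.

## IV. Denoising and velocity losses

The schedules used in [1] are the linear one, $(\alpha,\beta)=(1-t,t)$, and the trigonometric one, $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. We take $t$ uniform on $[0,1]$.

***Velocity loss.*** By (1), the squared error on the velocity has weight $(\alpha\dot u)^2dt=\alpha^2\dot u\,du$. For both schedules $\alpha^2\dot u$ is constant, so $\psi=1$ and

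$$\tau=\frac{\pi}{2\sqrt2}\,\frac{s}{\sigma^2\sqrt{1-\gamma}}>1.$$

For all our targets and all $\gamma\in(0,1)$, this loss is in the balanced phase. A vanishing fraction of its outputs are new. For $\gamma\le1/2$, a vanishing fraction are noisy copies.

***Denoising loss.*** The unweighted denoising error used in [1] has $\psi=(1+u)^{-2}$ for the linear schedule and $\psi=(1+u^2)^{-1}$ for the trigonometric one. Both are regular. In the second case $F(v)=\pi v/(2+2\sqrt v)$, and isotropic clusters give

$$\tau=\frac{\pi}{2\sqrt2}\,\frac{\sigma(2+\hat\sigma)}{(1+\hat\sigma)^2},\qquad\hat\sigma=\sigma\sqrt{1-\gamma}.$$

As $\sigma$ varies, $\tau$ takes every value in $(0,1]$. The table lists the limiting outputs for this schedule at $\gamma=1/10$.

| Loss | $\sigma$ | $\tau$ | $k_*$ | Outputs, up to Gaussian noise |
|---|---|---|---|---|
| denoising | 0.3 | 0.461 | 1 | 10% copies, 90% new |
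| denoising | 0.6 | 0.695 | 2 | 20% averages of two, 80% new |
| denoising | 1 | 0.862 | 6 | 60% averages of six, 40% new |
| denoising | 2 | 1.031 | $\infty$ | averages of ten |
| velocity | any | 1.171 | $\infty$ | averages of ten |

## Conclusion

For a softmax auto-encoder of extensive width trained on a separated mixture, we have characterized the density generated at the global minimum of the risk. Whether the model copies, averages or produces new samples is decided by a vanishing correction to the risk, and can change between standard losses.

The results are asymptotic and concern the architecture (2). The variational formula (5) emerges as $\log n\to\infty$, so convergence may be slow. We make no claim about which partition gradient descent selects. That question, and the case of deep denoisers, remain open.

## References

[1] H. Cui, F. Krzakala, E. Vanden-Eijnden, L. Zdeborová. Analysis of learning a flow-based generative model from limited sample complexity. arXiv:2310.03575.

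[2] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

[3] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[4] S. Aranguri, F. Insulla. Phase-aware training schedule simplifies learning in flow-based generative models. arXiv:2412.07972.

[5] H. Cui, C. Pehlevan, Y. M. Lu. A solvable model of learning generative diffusion: theory and insights. arXiv:2501.03937.

[6] K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. NeurIPS, 2023.

[7] S. Buchanan, D. Pai, Y. Ma, V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689.

[8] A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. Preprint, 2025.

[9] T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. NeurIPS, 2025.

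[10] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

[11] A. Maillard, S. Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402.

[12] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications 15, 2024.

[13] D. Kingma, R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. NeurIPS, 2023.

[14] S. Verdú. Mismatched estimation and relative entropy. IEEE Transactions on Information Theory 56, 2010.

[15] J. Klinger, R. Urfin, G. Biroli, M. Gabrié. Weighting schedules govern what and when score-based generative models learn from multimodal data. arXiv:2609.35322.

[16] A. Gagneux, S. Martin, R. Gribonval, M. Massias. Training flow matching: the role of weighting and parameterization. arXiv:2603.06454.

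[17] D. Silva-Sánchez, R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.

[18] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. Random Structures & Algorithms 8, 1996.

[19] A. Johansson, J. Kahn, V. Vu. Factors in random graphs. Random Structures & Algorithms 33, 2008.

## Appendix A: Proof of Theorems II.1 and III.1

The constants $c,C>0$ depend only on the fixed parameters, and $\tilde O$ hides powers of $\log d$. The vector $g$ is standard Gaussian.

Put $\varepsilon=\log d/\sqrt d$. By Bernstein's inequality and a union bound, with high probability

$$|z^i\cdot z^{i'}-\sigma^2d\,\mathbf 1_{i=i'}|\le\varepsilon d,\qquad|z^i\cdot\mu_j|\le\varepsilon d\qquad\text{for all }i,i',j.\tag{A1}$$

The rest of this appendix is deterministic given (A1). One consequence is that, for any index set $I$ and any signs,

$$\Big\|\sum_{i\in I}\pm z^i\Big\|\le\sqrt d\,\big(\sigma\sqrt{|I|}+\sqrt\varepsilon\,|I|\big).\tag{A2}$$

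### 1. Geometry of partitions

Consider admissible weights $W$ and an *arbitrary* assignment $\ell$. Define $C_l$, $m_l$ and $r'$ as in Section II. Let $b$ be the fraction of samples with $j_i\ne j(\ell(i))$, and set

$$e_l=w_l-m_l,\qquad \pi^\ell_l=\frac{|C_l|}n,\qquad D^2=\frac1d\sum_l\pi_l^\ell\|e_l\|^2,\qquad\kappa=\frac1{nd}\sum_i\|x^i-w_{\ell(i)}\|^2,$$

$$\eta_i=\frac1d\max_l\big|(x^i-w_{\ell(i)})\cdot(w_l-w_{\ell(i)})\big|,\qquad\bar\eta=\frac1n\sum_i\eta_i.$$

The quantities $D$, $\kappa$ and $\eta_i$ are bounded by a constant.

**Lemma A.1.** *We have*

$$D^2+b+\frac{r-r'}n+\bar\eta^2\le C(\kappa-v_*+C\varepsilon).$$

*If all $r$ blocks are nonempty and pure and $w_l=m_l$, then $\kappa=v_*+O(\varepsilon)$.*

*Proof.* Write $\bar x_l$ for the average of block $l$. Summing over nonempty blocks,

$$nd\,\kappa=\sum_l|C_l|\,\|w_l-\bar x_l\|^2+\sum_l\frac1{2|C_l|}\sum_{i,i'\in C_l}\|x^i-x^{i'}\|^2.\tag{A3}$$

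For $i\ne i'$, (A1) gives

$$\|x^i-x^{i'}\|^2=2\sigma^2d+\|\mu_{j_i}-\mu_{j_{i'}}\|^2+O(\varepsilon d).$$

This proves the second claim.

Suppose $b_l$ samples of $C_l$ have a label other than $j(l)$. Then $C_l$ contains at least $b_l|C_l|$ ordered pairs with different labels. The last sum in (A3) is therefore at least $\sigma^2d(n-r')+c\,ndb-C\varepsilon nd$. Also $|C_l|\,\|\bar x_l-m_l\|^2\le Cd\,b_l$. Together these bound $D^2+b+(r-r')/n$.

To bound $\bar\eta$, let $\zeta_i=\max_l|z^i\cdot e_l|/d$, with average $\bar\zeta$. Partition the samples into sets $I_l$ according to a maximizing index. By (A2) and Cauchy–Schwarz,

$$\bar\zeta\le\frac1{n\sqrt d}\sum_l\|e_l\|\big(\sigma\sqrt{|I_l|}+\sqrt\varepsilon|I_l|\big)\le\sigma\Big(D^2+C\,\frac{r-r'}n\Big)^{1/2}+C\sqrt\varepsilon.$$

Next decompose

$$x^i-w_{\ell(i)}=(z^i-\bar z_{\ell(i)})-e_{\ell(i)}+(\mu_{j_i}-\mu_{j(\ell(i))}).$$

By (A1), $(z^i-\bar z_{\ell(i)})\cdot m_l=O(\varepsilon d)$ for every $l$. For $l=\ell(i)$ this holds because the two terms $\sigma^2d/|C_l|$ cancel. Furthermore, $|\bar z_{\ell(i)}\cdot e_l|/d$ is at most the average of $\zeta$ over the block of $i$. Hence $\bar\eta\le C(\varepsilon+D+b+\bar\zeta)$, which completes the proof. ∎

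### 2. The risk as a free energy

We parametrize time by $u$ and divide the input by $\alpha$, so that it becomes $ux+g$. Put $S=1+u^2v$ and

$$\mathcal D_u(x)=\mathrm{KL}\Big(\mathcal N(ux,I)\,\Big\|\,\sum_l\pi_l\mathcal N(uw_l,SI)\Big).$$

The mismatched-estimation identity [14] states that

$$\partial_u\mathcal D_u(x)=u\,\mathbb E\|f_\theta-x\|^2.$$

It follows from Girsanov's formula. Compare, up to time $u^2$, Brownian motion with the fixed drift $x$ to Brownian motion with a random constant drift drawn from $\hat\rho_\theta$. In its own filtration the second process has drift $f_\theta$, and the likelihood ratio depends only on the endpoint.

We have $\mathcal D_0=0$ and $\psi(u)/u=\int_u^\infty\chi(u')u'^{-2}du'$. Tonelli's theorem therefore gives

$$\mathcal R(\theta)=\frac1{nd}\sum_i\int_0^\infty\mathcal D_u(x^i)\,\chi(u)\frac{du}{u^2}.$$

Subtract the same identity for the single Gaussian $\mathcal N(w_{\ell(i)},vI)$, whose denoising error is $(w_{\ell(i)}-x^i+uvg)/S$. This yields

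$$\mathcal R(\theta)=\Phi(v,\kappa)+\frac1{nd}\sum_i\int_0^\infty\mathcal E_u^i\,\chi(u)\frac{du}{u^2},\tag{A4}$$

where

$$\Phi(v,\kappa)=\int_0^\infty\frac{\kappa+u^2v^2}{S^2}\,\psi\,du=F(\kappa)+\int_0^\infty\frac{u^2(v-\kappa)^2}{S^2(1+u^2\kappa)}\,\psi\,du,\tag{A5}$$

$$\mathcal E^i_u=-\mathbb E\log\sum_l\pi_l\exp\frac{-u^2\Delta_l/2+u\,g\cdot\delta_l}{S}.$$

Here $\delta_l=w_l-w_{\ell(i)}$ and $\Delta_l=\|x^i-w_l\|^2-\|x^i-w_{\ell(i)}\|^2$. By the definition of $\eta_i$,

$$\big|\Delta_l-\|\delta_l\|^2\big|\le2\eta_id.$$

Let $M(g)$ be the maximum of $|g\cdot(w_l-w_{l'})|/\|w_l-w_{l'}\|$ over pairs of distinct weights, or zero if there are none. Then $\mathbb EM^2\le C\log d$.

**Lemma A.2.** *For any assignment,*

$$|\mathcal E_u^i|\le Cu^2d,\qquad \mathcal E_u^i\le\log(1/\pi_{\ell(i)}).$$

*For a nearest-weight assignment, also*

$$\mathcal E_u^i\ge-C\log d-C\frac uS\sqrt{\eta_i\,d\log d}.\tag{A6}$$

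*Proof.* Jensen's inequality in $l$ gives $\mathcal E^i_u\le Cu^2d$. Jensen's inequality in $g$ gives $\mathcal E^i_u\ge-Cu^2d$. Keeping only the term $l=\ell(i)$ gives the second bound.

For (A6), we bound every exponent. If $\|\delta_l\|^2\le4\eta_id$, we use $\Delta_l\ge0$, and the exponent is at most $2(u/S)M\sqrt{\eta_id}$. Otherwise $\Delta_l\ge\|\delta_l\|^2/2$, and the exponent is at most

$$\frac{-u^2\|\delta_l\|^2/4+uM\|\delta_l\|}{S}\le M^2.\qquad∎$$

### 3. Leading order

Because $v\ge1/d$,

$$\int_{d^{-1/2}}^\infty\frac{du}{uS}\le C\log d.\tag{A7}$$

Take a nearest-weight assignment. Use $|\mathcal E^i_u|\le Cu^2d$ for $u\le d^{-1/2}$, and (A6) for larger $u$. With (A5), every $\theta$ satisfies

$$\mathcal R(\theta)\ge F(\kappa)+c\min\{(v-\kappa)^2,1\}-\tilde O(d^{-1/2}).$$

Since $K\le r\le n$, there exist partitions into $r$ nonempty pure blocks. To each we associate a *block network*, with $w_l=m_l$, $\pi=\pi^\ell$ and $v=\kappa$. It is admissible because $\sigma\le B$. It satisfies $\mathcal E^i_u\le\min(Cu^2d,\log n)$, so its risk is at most $F(v_*)+\tilde O(d^{-1/2})$.

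Lemma A.1 gives $\kappa\ge v_*-C\varepsilon$ in all cases. The derivative $F'$ is bounded below on bounded sets, and bounded above near $v_*\ge c_0\sigma^2$. It follows that trained networks, like block networks, satisfy

$$\kappa=v_*+\tilde O(d^{-1/2}),\qquad v=v_*+o(1).$$

Lemma A.1 then gives

$$D^2+b+\frac{r-r'}n=\tilde O(d^{-1/2}),\qquad\bar\eta=\tilde O(d^{-1/4}).\tag{A8}$$

This proves Theorem II.1. ∎

### 4. The initial time window

Let $U=d^{-3/8}$ and $Q_u^\pi=\sum_l\pi_l\mathcal N(uw_l,I)$. Define

$$\mathcal K_u(\pi)=\sum_l\pi_l^\ell\,\mathrm{KL}\big(\mathcal N(uw_l,I)\,\|\,Q_u^\pi\big),\qquad J(\pi)=\frac1d\int_0^U\mathcal K_u(\pi)\,\chi(u)\frac{du}{u^2}.$$

**Lemma A.3.** *Suppose $v\le C$ and $\bar\eta=\tilde O(d^{-1/4})$.*

1. *If $\ell$ is a nearest-weight assignment, then $\mathcal R(\theta)\ge\Phi(v,\kappa)+J(\pi)-\tilde O(d^{-5/8})$.*
2. *If $\pi=\pi^\ell$, then $\mathcal R(\theta)\le\Phi(v,\kappa)+J(\pi)+\tilde O(d^{-5/8})$.*

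*Proof.* Replacing $S$ by $1$ and $\Delta_l$ by $\|\delta_l\|^2$ turns $\mathcal E_u^i$ into $\mathrm{KL}(\mathcal N(uw_{\ell(i)},I)\|Q_u^\pi)$. The log-sum-exp function is 1-Lipschitz for the maximum norm. Hence

$$\Big|\frac1n\sum_i\mathcal E^i_u-\mathcal K_u(\pi)\Big|\le u^2d\,\bar\eta+Cu^2\big(u^2d+u\sqrt{d\log d}\big).$$

On $[0,U]$, this error contributes to (A4) at most

$$C\big(U\bar\eta+U^3+U^2\sqrt{\log d/d}\big)=\tilde O(d^{-5/8}).$$

It remains to treat $u>U$. In case 1, (A6), (A7) and the concavity of the square root bound this contribution below by

$$-\tilde O\big(1/(dU)+\sqrt{\bar\eta/d}\big)=-\tilde O(d^{-5/8}).$$

In case 2, $\mathcal E_u^i\le\log n$ bounds it above by $\tilde O(1/(dU))=\tilde O(d^{-5/8})$. ∎

### 5. The mixture weights

Compare a trained network $(W,\pi,v)$ with the competitor $(W,\pi^\ell,v)$. We have

$$\mathcal K_u(\pi)-\mathcal K_u(\pi^\ell)=\mathrm{KL}(Q_u^{\pi^\ell}\|Q_u^\pi),$$

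so Lemma A.3 gives

$$\int_0^U\mathrm{KL}(Q_u^{\pi^\ell}\|Q_u^\pi)\,\chi(u)\frac{du}{u^2}=\tilde O(d^{3/8}).$$

By data processing, the divergence is nondecreasing in $u$. Put $u_0=d^{-7/16}$. Since $\chi(0)=1$, the interval $[u_0,U]$ has weight at least $c/u_0$. The divergence at $u_0$ is therefore $\tilde O(d^{-1/16})$.

By Pinsker's inequality, we can couple $(l,g)\sim\pi^\ell\otimes\mathcal N(0,I)$ and $(l',g')\sim\pi\otimes\mathcal N(0,I)$ so that

$$u_0w_l+g=u_0w_{l'}+g'$$

with probability $1-o(1)$. On that event, projecting on $w_l-w_{l'}$ gives $u_0\|w_l-w_{l'}\|\le M(g)+M(g')$. Off that event, $\|w_l-w_{l'}\|^2\le Cd$. Thus

$$\mathbb E\|w_l-w_{l'}\|^2\le Cu_0^{-2}\log d+o(d)=o(d).$$

Together with $D\to0$ and $v-v_*\to0$, this proves Theorem III.1. ∎

## Appendix B: Correlations within blocks

From now on, until Appendix D, $n\to\infty$ and $r/n\to\gamma$. Put

$$L=\log n,\qquad G(y)=y^{1/2}-y^{3/2},\qquad \Gamma_k=2s\sqrt{dL}\;\frac{k-1}{\sqrt k}.$$

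For a nonempty set of indices $I$, let

$$\Gamma(I)=\frac1{|I|}\sum_{i\ne i'\in I}z^i\cdot z^{i'},$$

where the sum is over ordered pairs. Sums over blocks below run over nonempty blocks. For a partition with profile $\varphi_d$,

$$\sum_l\Gamma_{|C_l|}=2sn\sqrt{dL}\int G\,d\varphi_d.$$

We condition on the labels, whose frequencies converge to $p$ with high probability.

### 1. Upper bound

**Lemma B.1.** *With high probability, uniformly over all partitions,*

$$\sum_l\Gamma(C_l)\le2sn\sqrt{dL}\,\Big(\int G\,d\varphi_d+o(1)\Big).$$

*Proof.* For $|I|=k$,

$$\Gamma(I)=\Big\|k^{-1/2}\sum_{i\in I}z^i\Big\|^2-\frac1k\sum_{i\in I}\|z^i\|^2.$$

Each vector appearing here has independent, uniformly sub-Gaussian coordinates with variances $\lambda_a$. Apply Bernstein's inequality with failure probability $2n^{-3k}$, and take a union bound over sets and sizes. With high probability,

$$|\Gamma(I)|\le C\big(\sqrt{d|I|L}+|I|L\big)\qquad\text{for all }I.\tag{B1}$$

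Blocks larger than $k_0$ therefore contribute at most $Cn\sqrt{dL}\,(k_0^{-1/2}+o(1))$ in total.

Now fix $2\le k\le k_0$ and $\delta>0$. The variable $\Gamma(I)$ is a sum of $d$ independent, centered, uniformly sub-exponential terms. Its variance is $(2+o(1))s^2d(k-1)/k$. For $q$ of order $\sqrt{L/d}$, which tends to zero,

$$\log\mathbb Ee^{q\Gamma(I)}=\frac{q^2}{2}\mathrm{Var}\,\Gamma(I)+O(q^3d),$$

and the remainder is $o(L)$. Chernoff's bound gives

$$\mathbb P\big(\Gamma(I)>(1+\delta)\Gamma_k\big)\le n^{-(1+\delta)^2(k-1)+o(1)}.$$

By Markov's inequality, with high probability only $o(n)$ sets of size $k$ exceed this level. By (B1), they contribute $o(n\sqrt{dL})$. Let $\delta\to0$ and $k_0\to\infty$ sufficiently slowly. ∎

### 2. Matching construction

We use the following consequence of Kahn's theorem [18].

> For $k\ge2$ and $\delta>0$ there is $\delta'>0$ with the following property. Suppose the edges of a $k$-uniform hypergraph on $N$ vertices carry nonnegative weights $\omega$. Suppose the total weight is at most $1$ at each vertex and at most $\delta'$ at each pair of vertices. Then the hypergraph contains at least $\sum\omega-\delta N$ disjoint edges.

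**Lemma B.2.** *Fix $k\ge2$, $\delta\in(0,1/2)$, and a set of $N\ge cn$ samples with the same label, chosen without looking at the $z^i$. With high probability, all but $o(n)$ of them can be covered by disjoint $k$-sets $I$ with $\Gamma(I)\ge(1-2\delta)\Gamma_k$.*

*Proof.* We build the fractional matching from the likelihood ratio of a planted model that preserves the law of each sample.

*The planted model.* Let $\tilde z^i_a$ be $z^i_a\mathbf 1\{|z^i_a|\le\log d\}$ minus its mean. Uniformly in $a$, both $\mathbb E(\tilde z^i_a)^2$ and $\mathbb E\,z^i_a\tilde z^i_a$ equal $\lambda_a+o(1)$. For $|I|\le k$, set

$$q=\frac{2(1-\delta)}s\sqrt{\frac L{kd}},\qquad\Lambda_I=\prod_{a=1}^d\Big(1+q\sum_{i<i'\in I}\tilde z^i_a\tilde z^{i'}_a\Big).$$

Every factor is $1+o(1)$, uniformly. For $I'\subset I$, the conditional expectation of $\Lambda_I$ given $(z^i)_{i\in I'}$ is $\Lambda_{I'}$. This equals $1$ when $|I'|\le1$.

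Fix a $k$-set $I$, and let $\mathbb P_I$ be the probability measure with density $\Lambda_I$. Under $\mathbb P_I$, different coordinates $a$ remain independent. The samples outside $I$ keep their law and are independent of those in $I$.

Under $\mathbb P_I$, each product $z^i\cdot z^{i'}$ with $i\ne i'\in I$ has mean $(1+o(1))qs^2d$ and variance $O(d)$. Since $L\to\infty$,

$$\Gamma(I)/\Gamma_k\to1-\delta\quad\text{in }\mathbb P_I\text{-probability}.\tag{B2}$$

Let $I'\subset I$ have size $k'\ge2$. Expanding $(1+x)\log(1+x)$ in each coordinate gives

$$\mathbb E_I\log\Lambda_{I'}=(1+o(1))\binom{k'}2\frac{q^2s^2d}2=(1+o(1))(1-\delta)^2\,\frac{k'}k\,(k'-1)L.$$

The variance is $O(q^2d)=O(L)$. As $k'\le k$, Chebyshev's inequality yields

$$\Lambda_{I'}/N^{k'-1}\to0\quad\text{in }\mathbb P_I\text{-probability}.\tag{B3}$$

*Vertex and pair weights.* Give each $k$-set $H$ the weight $\omega(H)=\Lambda_H/\binom{N-1}{k-1}$. Put

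$$Z_i=\sum_{H\ni i}\omega(H),\qquad V_I=\sum_{|H\cap I|\ge2}\omega(H).$$

Given the samples in $I$, the expectation of $V_I$ is at most

$$C\sum_{I'\subset I,\ |I'|\ge2}\Lambda_{I'}N^{1-|I'|}.$$

By (B3) and the conditional Markov inequality, $V_I\to0$ in $\mathbb P_I$-probability.

For $i\in I$, the sets with $H\cap I=\{i\}$ have expected total weight at most $1$ under $\mathbb P_I$. The other sets containing $i$ have total weight at most $V_I$. Hence $\mathbb E_I\min(Z_i,3)\le1+o(1)$.

By symmetry among the $k$-sets containing $i$, we also have $\mathbb E_I[1/Z_i]=\mathbb E[Z_i/Z_i]=1$. The function $\min(x,3)+1/x-2$ is nonnegative on $(0,\infty)$, and is bounded away from zero outside any neighborhood of $1$. Therefore $Z_i\to1$ in $\mathbb P_I$-probability.

*Rounding.* Call $I$ *good* if

$$\Gamma(I)\ge(1-2\delta)\Gamma_k,\qquad V_I\le\delta_d,\qquad Z_i\le1+\delta_d\ \text{ for all }i\in I.$$

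By (B2) and the preceding step, we can choose $\delta_d\to0$ so that $\mathbb P_I(I\text{ is good})\to1$.

Keep only the good sets, with weights $\omega(I)/(1+\delta_d)$. The total weight is then at most $1$ at each vertex and at most $\delta_d$ at each pair. The overall weight is at most $N/k$, and its expectation is

$$\frac Nk\,\frac{\mathbb P_I(I\text{ is good})}{1+\delta_d}=(1-o(1))\frac Nk.$$

It is therefore $(1-o(1))N/k$ with high probability. Kahn's theorem concludes the proof. ∎

**Lemma B.3.** *Let $\varphi$ be a finitely supported probability measure on $\mathcal S$ with mean $\gamma$. With high probability, there is a partition into exactly $r$ nonempty pure blocks whose profile tends to $\varphi$ and which satisfies*

$$\sum_l\Gamma(C_l)\ge2sn\sqrt{dL}\,\Big(\int G\,d\varphi-o(1)\Big).$$

*Proof.* Using only the labels, split each class into groups in the proportions given by $\varphi$, up to rounding. Make the group for $y=0$ a single block, and split the group for $y=1$ into singletons. For $y=1/k$ with $k\ge2$, apply Lemma B.2 with $\delta\to0$ slowly, and make the uncovered samples singletons.

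This gives $r+o(n)$ blocks. To reach exactly $r$, either merge $o(n)$ disjoint pairs of bounded blocks with the same label, or detach $o(n)$ samples as singletons. The limiting profile is unchanged. By (B1), the modified bounded blocks and the at most $K$ large blocks contribute $o(n\sqrt{dL})$ in absolute value. ∎

## Appendix C: Proof of Theorem II.2

### 1. The variational problem

Let $H(k)=k\,h(1/k)=(1-\tau)\sqrt k+\tau/\sqrt k$. Then

$$H(k+1)-H(k)=\big(\sqrt{k+1}-\sqrt k\big)\Big(1-\tau-\frac\tau{\sqrt{k(k+1)}}\Big),$$

which has the sign of $\tau_k-\tau$. If $\tau\notin\{\tau_k\}$, then on the integers $H$ decreases strictly up to $k_*$ and increases strictly afterwards.

Suppose $\gamma k_*<1$. We have $h(y)\ge H(k_*)y$ on $\mathcal S$, with equality exactly at $0$ and $1/k_*$. The unique law on these two points with mean $\gamma$ is thus the unique minimizer.

Suppose $\gamma k_*\ge1$, so that $2\le k=\lceil1/\gamma\rceil\le k_*$. The second derivative

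$$H''(x)=\frac{3\tau-(1-\tau)x}{4x^{5/2}}$$

is positive for $1\le x\le k_*$. This is clear for $\tau\ge1$. For $\tau<1$ it follows from $\tau/(1-\tau)>\sqrt{k_*(k_*-1)}>k_*/3$.

Let $a_0-a_1x$ be the line that agrees with $H$ at $k-1$ and $k$. Then $a_1>0$, and the line is strictly below $H$ at every other positive integer. This follows from convexity up to $k_*$ and from monotonicity beyond. Hence $h(y)\ge a_0y-a_1$ on $\mathcal S$, with equality exactly at $1/k$ and $1/(k-1)$. The mean constraint gives the stated minimizer.

If $\tau=\tau_k$, the same inequalities hold with $k_*=k$, possibly with more equality cases. A minimizer with at most two atoms therefore exists for every $\tau$.

### 2. Lower bound on the risk

Put $\xi=\sqrt{L/d}$. We work on the events of (A1) and of Lemmas B.1 and B.3, the latter for a minimizer with at most two atoms. We also require

$$\sum_i\big|\|z^i\|^2-\sigma^2d\big|=o(n\sqrt{dL}),\tag{C1}$$

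which holds with high probability because the left side has mean $O(n\sqrt d)$.

Take trained networks along a subsequence on which $\varphi_d\to\varphi$. By Theorem II.1, $\varphi$ has mean $\gamma$.

*The residual variance.* By (A1) and the separation of the means, $\|x^i-x^{i'}\|\ge\|z^i-z^{i'}\|$ for large $d$. So (A3) gives

$$nd\,\kappa\ge\sum_i\Big(1-\frac1{|C_{\ell(i)}|}\Big)\|z^i\|^2-\sum_l\Gamma(C_l),\tag{C2}$$

with equality for block networks. Using (C1), $r'\le r$ and Lemma B.1,

$$\kappa\ge v_*-2s\xi\int G\,d\varphi-o(\xi).$$

The function $F$ is increasing and $C^1$ on $(0,\infty)$, and (4) says that $2sF'(v_*)\to\sqrt2\,\sigma\tau$. Therefore

$$\Phi(v,\kappa)\ge F(\kappa)\ge F(v_*)-\sqrt2\,\sigma\tau\,\xi\int G\,d\varphi-o(\xi).\tag{C3}$$

*The recognition time.* We claim that for each fixed $\nu>0$,

$$\liminf\frac{\mathcal K_{\xi\nu}(\pi)}L\ge\int\min\Big(\frac{\nu^2\sigma^2y}2,1\Big)\,d\varphi(y).\tag{C4}$$

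Fix $k$ and a small $\delta>0$. By (A2), for large $d$ each weight $w_l$ has $w_l\cdot z^i\ge\delta d$ for at most $C/\delta^2$ samples $i$. Consequently the numbers

$$P_i=\pi\{l:w_l\cdot z^i\ge\delta d\}$$

have sum at most $C/\delta^2$. All but $o(n)$ samples therefore satisfy $P_i\le L/n$.

Consider a block $C_l$ of size $k$ with $\|e_l\|\le\delta\sqrt d$ and with $P_i\le L/n$ for all its members. By (A8), the other blocks of size $k$ contain $o(n)$ samples in total.

Take $u=\xi\nu$ and project on $\bar z_l/\|\bar z_l\|$, noting that $\|\bar z_l\|^2=(\sigma^2/k+o(1))d$. Under $\mathcal N(uw_l,I)$, the projection has unit variance and mean at least

$$\nu\sqrt L\,\big(\sigma/\sqrt k-\delta-o(1)\big).$$

Under the components of $Q_u^\pi$, apart from a set of $\pi$-mass at most $kL/n$, its mean is at most

$$\nu\sqrt L\,\big(\delta\sqrt k/\sigma+o(1)\big).$$

Let $E$ be the event that the projection exceeds $\nu\sqrt L(\sigma/\sqrt k-2\delta)$. It has probability $1-o(1)$ under $\mathcal N(uw_l,I)$. For a constant $C'$ depending only on $k$ and $\sigma$,

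$$Q_u^\pi(E)\le\frac{kL}n+\exp\Big(-\frac{\nu^2L}2\big(\sigma/\sqrt k-C'\delta\big)^2\Big).$$

Apply $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Sum over these blocks for $k\le k_0$, and discard the other terms of $\mathcal K_u$, which are nonnegative. Letting $\delta\to0$ and then $k_0\to\infty$ proves (C4).

The change of variables $u=\xi\nu$ gives

$$\frac{J(\pi)}\xi=\int_0^{U/\xi}\frac{\mathcal K_{\xi\nu}(\pi)}L\,\chi(\xi\nu)\frac{d\nu}{\nu^2},\tag{C5}$$

with $U/\xi\to\infty$ and $\chi(\xi\nu)\to1$. For $a\ge0$ we have $\int_0^\infty\min(a\nu^2,1)\nu^{-2}d\nu=2\sqrt a$. Fatou's lemma therefore gives

$$\liminf\frac{J(\pi)}{\xi}\ge\sqrt2\,\sigma\int\sqrt y\,d\varphi.$$

Combine this with (C3) and Lemma A.3. Since $d^{-5/8}=o(\xi)$ and $h(y)=\sqrt y-\tau G(y)$,

$$\mathcal R(\theta)\ge F(v_*)+\sqrt2\,\sigma\,\xi\Big(\int h\,d\varphi-o(1)\Big).\tag{C6}$$

### 3. Upper bound on the risk

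Let $\varphi_*$ be the minimizer with at most two atoms chosen above. Take the block network of the partition given by Lemma B.3. Equality holds in (C2) and $v=\kappa$, so

$$\Phi(v,\kappa)=F(\kappa)\le F(v_*)-\sqrt2\,\sigma\tau\,\xi\int G\,d\varphi_*+o(\xi).$$

For this network, $\mathcal K_u(\pi^\ell)$ is the mutual information between $l\sim\pi^\ell$ and $uw_l+g$. Condition on the label $j(l)$ and on whether $u^2\|\bar z_l\|^2/2\le L$. This costs at most $\log(2K)$.

When the inequality holds, bound the conditional information by the average divergence to $\mathcal N(u\mu_{j(l)},I)$. Otherwise bound it by $\log r\le L$. We obtain

$$\mathcal K_u(\pi^\ell)\le\log(2K)+\sum_l\pi_l^\ell\min\Big(\frac{u^2\|\bar z_l\|^2}2,L\Big).$$

By (A1), $\|\bar z_l\|^2\le(\sigma^2/|C_l|+\varepsilon)d$. Hence

$$\limsup\frac{\mathcal K_{\xi\nu}(\pi^\ell)}L\le\int\min\Big(\frac{\nu^2\sigma^2y}2,1\Big)\,d\varphi_*(y).$$

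We also have $\mathcal K_u(\pi^\ell)\le\min(Cu^2d,L)$, so the integrand in (C5) is dominated by $C\min(1,\nu^{-2})$. The reverse Fatou lemma and Lemma A.3 give

$$\inf\mathcal R\le F(v_*)+\sqrt2\,\sigma\,\xi\Big(\int h\,d\varphi_*+o(1)\Big).$$

Comparing with (C6), and using $1/d=o(\xi)$, shows that every limit point $\varphi$ is a minimizer. The probability measures on $\mathcal S$ form a compact set, so (5) follows. So does the convergence of $\varphi_d$ when the minimizer is unique. ∎

## Appendix D: Proof of the corollaries

***Corollary III.2.*** By Theorem III.1, we can couple $X\sim\hat\rho$ with $m_l+\sqrt{v_*}\,g$, where $l\sim\pi^\ell$, at mean squared distance $o(d)$. We have $\max_i\|z^i\|=O(\sqrt d)$ and $\mathbb E\max_i|z^i\cdot g|=O(\sqrt{d\log d})$. With (A1), this gives

$$\max_i\Big|\frac{z^i\cdot X}{\sigma^2d}-\frac{\mathbf 1\{i\in C_l\}}{|C_l|}\Big|\to0\quad\text{in probability}.$$

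The variable $1/|C_l|$ has law $\varphi_d$, so Theorem II.2 gives the law of $Y(X)$. The stated fractions follow from the form of $\varphi_*$ and from $\tau_1=2-\sqrt2$.

By (A8), all but $o(n)$ units have a nonempty pure block and satisfy $\|w_l-m_l\|=o(\sqrt d)$. If such a block is a singleton, its weight is within $o(\sqrt d)$ of that sample. Otherwise, by (A1), the weight is at squared distance at least $(\sigma^2/2-o(1))d$ from every sample. Finally, distinct samples are at distance at least $(\sqrt2\sigma-o(1))\sqrt d$, so no weight is within $\delta\sqrt d$ of two of them. This proves the last claim. ∎

***Corollary III.3.*** By Theorem III.1, we may replace $\hat\rho$ by the law of $m_l+\sqrt{v_*}\,g$. Write a target sample as $\mu_j+\sigma g'$. Any coupling of these two vectors lifts to a coupling of $(l,g)$ and $(j,g')$.

In the expected squared distance, the cross term $\mathbb E\,(m_l-\mu_j)\cdot(\sqrt{v_*}g-\sigma g')$ is $O(\sqrt{d\log d})$, because $m_l-\mu_j$ takes at most $rK$ values. Up to $o(d)$, the centers and the Gaussian parts can therefore be coupled separately.

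The Gaussian parts cost $d(\sigma-\sqrt{v_*})^2$. For the centers, (A1) gives

$$\|m_l-\mu_j\|^2=\|\mu_{j(l)}-\mu_j\|^2+\frac{\sigma^2d}{|C_l|}+O(\varepsilon d).$$

By Theorem II.1, $j(l)$ has law $\hat p+o(1)$, and $\mathbb E[1/|C_l|]=r/n+o(1)$. It remains to note that

$$\sigma^2\frac rn+(\sigma-\sqrt{v_*})^2=2\sigma^2\Big(1-\sqrt{1-\frac rn}\Big).\qquad∎$$
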